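# Recovery thresholds for sparse degree-corrected hypergraphs with many planted communities: algorithms and a matching low-degree bound

Claude

*Autonomous unpublished manuscript*

## 1 Model & Algorithm

Fix $m\ge2$ and $\lambda\in(0,1)$. We observe the adjacency tensor $\mathcal Y$ of an $m$-uniform hypergraph on $p$ nodes. The labels $z_1,\dots,z_p$ are independent and uniform on $[r]$. The degree parameters $\theta_1\ge\dots\ge\theta_p$ have sum $T$. Given $z$, the entries $\mathcal Y_e$, one for each $m$-set $e$, are independent Bernoulli variables with means $P_e=\min\{1,\rho_e\mathcal S_{z_e}\}$, where

$$\rho_e=\frac{(m-1)!}{T^{m-1}}\prod_{i\in e}\theta_i,\qquad \mathcal S_{a_1\dots a_m}=1-\lambda+\lambda r^{m-1}\mathbf 1\{a_1=\dots=a_m\}.$$

This is the hypergraph degree-corrected block model (hDCBM) of Ke et al. (2019) with a planted-partition core. Node $i$ has expected degree about $\theta_i$, and about a fraction $\lambda$ of the hyperedges are planted inside a community. For $r\le k\le p$, define

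$$W_k=\frac1r\sum_{l\le k}\min\{\theta_l,\theta_r\},\qquad B=\min_{r\le k\le p}\theta_kW_k .$$

Roughly, $W_k$ is the weight that a typical community has among the $k$ heaviest nodes. We let $p\to\infty$ in the following parameter space, where $c_0>0$ is fixed.

- **(A1)** $\theta_p\ge c_0$, $\ \frac1p\sum_i\theta_i^{2+c_0}\le 1/c_0$, and $(m-1)\sum_i\theta_i^2/T\to\kappa$.
- **(A2)** $r\ge2$ and $r=p^{\chi+o(1)}$ for some $\chi\in[0,1)$.
- **(A3)** If $\chi>0$, then $B=p^{b+o(1)}$ for some $b$, and $\theta_{k_0}=p^{o(1)}\theta_r$ for $k_0=\lceil r/\log p\rceil$.

The average degree is bounded, while the largest degree and the number of communities may be powers of $p$.

**Notations**

1. Let $n=p/r$ and $\theta(A)=\sum_{i\in A}\theta_i$. For a set $\alpha$ of hyperedges, write $P^\alpha=\prod_{e\in\alpha}P_e$, and similarly for other products.
2. The letters $c,C$ denote positive constants that do not depend on $p$, and $p$ is always large.
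3. Let $x_{ij}=\mathbf 1\{z_i=z_j\}$. The risk of an estimator is
$$R(\hat x)=\binom p2^{-1}\sum_{i<j}\frac{\mathbb E(\hat x_{ij}-x_{ij})^2}{\operatorname{Var}(x_{ij})}.$$
The constant $1/r$ has risk one. *Weak recovery* means $\limsup R(\hat x)<1$.
4. Let $\gamma_*=2$ if $\chi=0$, and otherwise
$$\gamma_*=\min\Big\{2,\ \frac{1-b}{\chi}\Big\}.$$
Since $B\le\theta_r^2\le Cn^{2/(2+c_0)}$, we have $1<\gamma_*\le2$.

The classical condition for efficient recovery is the Kesten–Stigum bound $\kappa\lambda^2>1$. Our main result replaces its exponent $2$ by $\gamma_*$. Algorithm 1 is displayed in Section 2.5.

**Theorem 1.1** (Computational threshold). *Assume (A1)–(A3).*

*(a) If $\kappa\lambda^{\gamma_*}>1$, then a randomized polynomial-time algorithm that is given $\theta,r,\lambda$ achieves weak recovery. When $\gamma_*<2$, Algorithm 1 does so, and with probability at least $1-p^{-2}$ it never joins two nodes with different labels.*

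*(b) If $\kappa\lambda^{\gamma_*}<1$, then there is $\delta>0$ such that $R(\hat x)\ge1-o(1)$ whenever every $\hat x_{ij}$ is a polynomial in $\mathcal Y$ of degree at most $p^\delta$. The coefficients may depend on $\theta,r,\lambda$.*

**Theorem 1.2** (Statistical threshold). *Assume (A1)–(A3) and $\chi>0$. With known parameters and unlimited computation, weak recovery is possible if $\kappa\lambda>1$. If $\kappa\lambda<1$, every estimator has risk at least $1-o(1)$.*

**Corollary 1.** *Assume (A2) with $\chi>0$.*

1. *If $\theta_i=d$ for a constant $d>0$, both theorems hold with $\kappa=(m-1)d$ and $\gamma_*=\min\{2,1/\chi\}$.*
2. *If $\theta_i=d\,(p/i)^{1/(\tau-1)}$, a power law with exponent $\tau>3$, they hold with*
$$\kappa=(m-1)d\,\frac{\tau-2}{\tau-3},\qquad \gamma_*=\min\Big\{2,\ 1+\frac{1-\chi}{\chi}\cdot\frac{\tau-3}{\tau-1}\Big\}.$$
*In particular, $\gamma_*<2$ exactly when $\chi>(\tau-3)/(2\tau-4)$.*
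3. *For the same power law with $2<\tau\le3$, polynomial-time weak recovery with known parameters is possible for every fixed $\lambda\in(0,1)$.*

**Remark 1.** We explain the exponent and compare with earlier work.

1. Here is the heuristic. Suppose $\kappa\lambda^\gamma=1$ with $1<\gamma<2$. A path of length $\ell$ strongly favors equal labels at its ends while $\lambda^\ell\gg1/r$. At the largest such length, neighborhoods have grown by $\kappa^\ell=r^\gamma$. Node $k$ can therefore be tested against the heavier members of a community when $r^\gamma\theta_kW_k\gg p$. Passing from the hubs down to ordinary nodes requires this for every $k$.

2. Our starting point is the note of Hu (2021), which builds on Gao et al. (2018) and Han et al. (2020). It conjectures an error bound for an efficient initialization in the hDCBM that deteriorates with both $r$ and $\max_i\theta_i$. We ask how these two quantities affect the point at which efficient initialization becomes possible. The note treats different cores and denser hypergraphs, and we do not prove its conjecture.

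3. For bounded $r$, the Kesten–Stigum threshold was predicted by Decelle et al. (2011). Algorithms reach it in degree-corrected graphs (Gulikers et al., 2017) and in hypergraphs (Stephan and Zhu, 2024; Fernandez et al., 2026). Sohn and Wein (2025) proved the matching low-degree bound for ordinary block models, in the framework of Schramm and Wein (2022).

4. The closest work is Chin et al. (2025), on graphs with equal weights. They showed that the Kesten–Stigum bound is the low-degree barrier for $r\ll\sqrt p$ and can be beaten for $r\gg\sqrt p$. The curve $d\lambda^{1/\chi}=1$ is theirs. Their algorithm reaches it up to a factor polylogarithmic in $d$, and they asked whether it is the threshold. Carpentier et al. (2025) gave low-degree lower bounds, and algorithms for denser graphs, that match it up to factors polylogarithmic in $p$. Such factors leave the bounded-degree threshold undetermined. The first part of Corollary 1 determines it with no loss on either side. To our knowledge, this and the dependence of the exponent on the degree sequence are new.

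5. The threshold is not determined by $r$ and the limiting degree distribution. Take $\theta_i=\max\{d,(p/i)^a/\log p\}$ with $0<a<1/2$. All but $o(p)$ weights equal $d$, and $\kappa=(m-1)d$, yet $b=2a(1-\chi)$. For every $\chi>0$, letting $a\uparrow1/2$ brings the computational threshold arbitrarily close to the statistical one.

6. Theorem 1.1(b) is unconditional for polynomials, but is only evidence of hardness for general algorithms. The exponent of the running time in (a) depends on the distance to the threshold. Equality at either threshold is not treated.

## 2 Proof of Theorem 1.1

Sections 2.1–2.4 prepare the lower bound, and Sections 2.5–2.6 give the algorithms. By (A1) and Cauchy–Schwarz,

$$T\asymp p,\qquad \theta_k\le C(p/k)^{1/(2+c_0)},\qquad W_k\le C\sqrt{pk}/r,\qquad \theta_kW_k\le Cn. \tag{1}$$

Hence $\theta_{k_0}\le p^{-c}\sqrt n$ if $\chi>0$, and $\theta_1\le p^{-c}\sqrt n$ if $\chi=0$.

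For a constant $L$, call the nodes of $V_L=\{v:\theta_v\le L\}$ *light*, and set

$$\kappa_L=(m-1)\frac{\sum_{v\in V_L}\theta_v^2}{T}\Big(\frac{\theta(V_L)}T\Big)^{m-2}.$$

By (A1), $\kappa_L\ge\kappa-CL^{-c_0}-o(1)$.

### 2.1 A low-degree bound from conditional means

We use a dual certificate, following the strategy of Sohn and Wein (2025). Ours is built from conditional means. These stay bounded even on rare subgraphs whose likelihood ratios are very large.

**Lemma 1.** *Given $z$, let the $\mathcal Y_e$ be independent Bernoulli variables with means $P_e\in(0,\bar P]$, where $\bar P<1$. For a bounded function $x$ of $z$, put*

$$\mu(\alpha)=\frac{\mathbb E[xP^\alpha]}{\mathbb E[P^\alpha]},\qquad \Delta_\beta=\sum_{\alpha\subseteq\beta}(-1)^{|\beta\setminus\alpha|}\mu(\alpha).$$

*Every polynomial $f(\mathcal Y)$ of degree at most $D$ satisfies*

$$\mathbb E(f-x)^2\ge\operatorname{Var}(x)-\sum_{1\le|\beta|\le D}(1-\bar P)^{-|\beta|}\,\mathbb E[P^\beta]\,\Delta_\beta^2. \tag{2}$$

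*Proof.* Let

$$\Psi=\sum_{|\beta|\le D}\Delta_\beta\psi_\beta,\qquad \psi_\beta=\prod_{e\in\beta}\frac{\mathcal Y_e-P_e}{1-P_e}.$$

We have $\mathbb E[\mathcal Y^\alpha\psi_\beta\mid z]=P^\alpha\mathbf 1\{\beta\subseteq\alpha\}$. For $|\alpha|\le D$, Möbius inversion gives

$$\mathbb E[\Psi\mathcal Y^\alpha]=\mathbb E[P^\alpha]\mu(\alpha)=\mathbb E[x\mathcal Y^\alpha].$$

Thus $\mathbb E[fx]=\mathbb E[f\Psi]$, and so $\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb E\Psi^2$. Given $z$, the $\psi_\beta$ are orthogonal, with second moments $P^\beta/(1-P)^\beta$. Finally, $\Delta_\emptyset=\mathbb Ex$. $\square$

### 2.2 Mixed differences

The next lemma allows any exponent between $1$ and $2$. A set function $N$ is *supermodular* if $N(\omega\cup\eta)+N(\omega\cap\eta)\ge N(\omega)+N(\eta)$ for all $\omega,\eta$.

**Lemma 2.** *Let $E$ have $s\ge1$ elements, and let $N$ be supermodular on its subsets with $N(\emptyset)=0$. Let $\mathcal C$ be a nonempty family of subsets that is closed under taking subsets, and let $g:\mathcal C\to[-1,1]$. For $y\in(0,\infty)^E$, put $w(\omega)=r^{N(\omega)}y^\omega$ and*

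$$Z(\alpha)=\sum_{\omega\in\mathcal C,\ \omega\subseteq\alpha}w(\omega),\qquad \mu(\alpha)=\frac1{Z(\alpha)}\sum_{\omega\in\mathcal C,\ \omega\subseteq\alpha}g(\omega)w(\omega).$$

*Then $\Delta=\sum_{\alpha\subseteq E}(-1)^{|E\setminus\alpha|}\mu(\alpha)$ satisfies, for every $\gamma\in[1,2]$,*

$$Z(E)\Delta^2\le25\,(128s^2)^s\,w(E)^\gamma .$$

*Proof.* Let $\omega_*$ maximize $\tilde w(\omega)=(4s)^{|\omega|}w(\omega)$ over all subsets of $E$, whether or not they belong to $\mathcal C$. Put $F=E\setminus\omega_*$ and $N_*(\eta)=N(\omega_*\cup\eta)-N(\omega_*)$. By maximality, the numbers $R_e=4sy_e$ satisfy

$$r^{N_*(\eta)}R^\eta\le1\quad\text{for all }\eta\subseteq F. \tag{3}$$

We use the greedy argument of Edmonds (1970). Increase the $R_e$, $e\in F$, one at a time, as far as (3) allows. Afterwards each $e\in F$ lies in a set for which (3) is an equality. The logarithm of the left side of (3) is supermodular and nonpositive, so equality is preserved under unions. Therefore

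$$R_e\ge4sy_e\quad(e\in F),\qquad r^{N_*(F)}R^F=1. \tag{4}$$

Fix $\alpha\subseteq\omega_*$. Let $\mu_\alpha(\zeta)$ be $\mu(\alpha\cup F)$ with $y_e$ replaced by a complex variable $\zeta_e$ for each $e\in F$. Consider the polydisc $|\zeta_e|\le R_e/(2s)$.

For $\omega\subseteq\alpha$ and $\eta\subseteq F$, supermodularity gives $N(\omega\cup\eta)-N(\omega)\le N_*(\eta)$. By (3), the weight of $\omega\cup\eta$ has modulus at most $w(\omega)(2s)^{-|\eta|}$. Moreover, $\omega\cup\eta\in\mathcal C$ implies $\omega\in\mathcal C$. The terms with $\eta\ne\emptyset$ therefore have total modulus at most $(e^{1/2}-1)Z(\alpha)<\frac23Z(\alpha)$. So $\mu_\alpha$ is analytic and bounded by $5$ on the polydisc.

The alternating sum of $\mu(\alpha\cup\eta)$ over $\eta\subseteq F$ retains exactly the Taylor terms of $\mu_\alpha(y)$ that contain every variable. Put $q_e=2sy_e/R_e\le1/2$. By Cauchy's estimates and (4), this sum has modulus at most

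$$5\prod_{e\in F}\frac{q_e}{1-q_e}\le5\prod_{e\in F}\frac{4sy_e}{R_e}=5\,\frac{\tilde w(E)}{\tilde w(\omega_*)}.$$

There are at most $2^s$ choices of $\alpha$, and $Z(E)\le2^s\tilde w(\omega_*)$. Hence

$$Z(E)\Delta^2\le25\cdot8^s\,\tilde w(E)^2/\tilde w(\omega_*).$$

To finish, use $\tilde w(\omega_*)\ge\max\{1,\tilde w(E)\}\ge\tilde w(E)^{2-\gamma}$. $\square$

### 2.3 Revealing the hubs

Suppose $\kappa\lambda^{\gamma_*}<1$. Choose $\gamma\in(1,\gamma_*)$ and $\kappa_1>\kappa$ with $\kappa_1\lambda^\gamma<1$.

First let $\chi>0$, and let $k$ attain the minimum defining $B$. Then $r^\gamma B\le p^{1-c}$. Since $B\ge c_0^2k/r$, we have $k=o(p)$. Fix distinct $i,j>k$.

Call a label $a$ *heavy* if one of the first $k_0$ nodes carries it, or if

$$\sum_{l\le k:\ z_l=a}\min\{\theta_l,\theta_r\}>W_k\log p.$$

At most $k_0+r/\log p$ labels are heavy. We reveal:

- the labels of the nodes in $[k]\cup\{j\}$;
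- which nodes have heavy labels, and those labels;
- every $\mathcal Y_e$ for which $e$ contains a node with a heavy label.

The means of these $\mathcal Y_e$ are determined by the revealed labels. The unrevealed labels thus remain independent and uniform on the $r'=(1-o(1))r$ labels that are not heavy. Discard the nodes with heavy labels. Call the remaining nodes *seeds* if their labels were revealed, and *free* otherwise.

With probability $1-o(1)$, neither $z_i$ nor $z_j$ is heavy. Fix any such outcome of the revealed data, and put $a=z_j$. The target is now $x=\mathbf 1\{z_i=a\}$.

Free nodes have weight at most $\bar\theta=\max\{1,\theta_k\}$. By (A3) and $W_k\ge\theta_k$, the seeds of each label have total weight at most some $W=p^{o(1)}W_k$, which we take to be at least $\bar\theta$. Therefore

$$1\le\bar\theta\le W,\qquad r^\gamma\bar\theta W/T\le p^{-c}. \tag{5}$$

If $\chi=0$, fix any distinct $i,j$, reveal only $z_j$, and take $r'=r$ and $\bar\theta=W=\max\{1,\theta_1\}$. Then (5) holds again.

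In both cases, every remaining weight is at most $p^{-c}\sqrt n$. So $P_e=\rho_e\mathcal S_{z_e}\le\bar P$ for some $\bar P=o(1)$. Put $\varsigma=1-\lambda+\lambda(r/r')^{m-1}$. Then $\mathcal S/\varsigma$ is the planted-partition core with parameters $r'$ and $\lambda'=1-(1-\lambda)/\varsigma=\lambda+o(1)$.

In Section 2.4 we work in this conditional model, and write $r,\lambda,\rho_e$ for $r',\lambda',\varsigma\rho_e$. We still have (5) and $\kappa_1\lambda^\gamma\le1-c$.

### 2.4 Sum over sub-hypergraphs

We show that the sum in (2) is $o(1/r)$ for $D=p^\delta$. Fix $\beta$ with $1\le|\beta|\le D$ and $\Delta_\beta\neq0$. The factors $\rho_e$ cancel in $\mu$, so only the factors $\mathcal S_{z_e}$ matter there.

**Reduction to a kernel.** Replace each occurrence of a seed in a hyperedge by a separate *terminal* with the same label. The resulting hypergraph is connected and contains $i$. Indeed, a component without $i$ would cancel from $\mu$ and force $\Delta_\beta=0$.

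Call a free node other than $i$ *idle* if it lies in exactly one hyperedge of $\beta$. Suppose $e$ has $d_e$ nodes that are not idle. Averaging over its idle labels turns its factor into

$$1-\lambda+\lambda r^{d_e-1}\mathbf 1\{\text{these $d_e$ labels agree}\}.$$

For $d_e=1$ this equals one, which again forces $\Delta_\beta=0$. So $d_e\ge2$. Delete the idle nodes.

Next suppress every free node other than $i$ that lies in exactly two hyperedges, both with $d_e=2$. This merges hyperedges into chains. Averaging over the suppressed labels shows that a chain of length $\ell$ acts as one edge with factor

$$1-\lambda^\ell+\lambda^\ell r\mathbf 1\{\text{the end labels agree}\}.$$

If $\alpha$ omits part of a chain, the rest of that chain averages to one. The signs of the proper subsets of a chain sum to $-1$. Thus $\Delta_\beta$ is unchanged when each chain is treated as one edge.

Call the result the *kernel*, with loops and parallel edges allowed. Let $E$ be its edge set. Each $e\in E$ has an arity $d_e$ and a length $\ell_e$, with $\ell_e=1$ if $d_e\ge3$. Suppose the kernel has $t$ terminals and $v$ free nodes other than $i$. Set

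$$q=\sum_{e\in E}(d_e-1)-v\le mD.$$

Connectedness gives $t\le q$. Counting incidences gives

$$\deg(i)+\sum_{l\ne i\text{ free}}(\deg(l)-2)+\sum_{e\in E}(d_e-2)=2q-t. \tag{6}$$

All terms on the left are nonnegative and $\deg(i)\ge1$, so $q\ge1$. Each of the $v$ nodes either has degree at least three or lies in an edge of arity at least three. Hence (6) gives $v\le6q$ and $|E|\le7q$.

For each $q$ there are consequently at most $(Cq)^{Cq}$ kernel types. A type records the kernel up to isomorphism, which terminals have equal labels, and which have label $a$. It does not record the lengths.

**Contribution of one set.** Suppose the terminals carry $u$ distinct labels, and identify terminals with equal labels. For $\omega\subseteq E$, let $\operatorname{rk}(\omega)$ be the number of nodes minus the number of components under $\omega$. This is the graphic rank of a union of cliques, so it is submodular. Therefore

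$$N(\omega)=\sum_{e\in\omega}(d_e-1)-\operatorname{rk}(\omega)$$

is supermodular, and $N(E)=q-u$.

Let $\mathcal C$ consist of the $\omega$ that connect no two terminals with different labels. The probability that the labels agree within every edge of $\omega$ is $r^{-\operatorname{rk}(\omega)}\mathbf 1\{\omega\in\mathcal C\}$. Let $g(\omega)$ be the conditional probability of $z_i=a$ given this event.

Expanding the edge factors now puts $\mu$ in the form of Lemma 2, with $y_e=\lambda^{\ell_e}/(1-\lambda^{\ell_e})$. This is the expansion of Fortuin and Kasteleyn (1972). It also gives $\mathbb E[P^\beta]\le\rho^\beta Z(E)$. Hence

$$\mathbb E[P^\beta]\Delta_\beta^2\le(Cq)^{Cq}\,\rho^\beta\,r^{\gamma(q-u)}\lambda^{\gamma\sum_e\ell_e}. \tag{7}$$

If no terminal has label $a$, then $g\le1/r$. Applying Lemma 2 to $rg$ gains a further factor $r^{-2}$ in (7).

**Counting.** Fix the type, the lengths and the terminal labels. We sum $(1-\bar P)^{-|\beta|}\rho^\beta$ over the choices of nodes.

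- The idle nodes of a hyperedge leave at most $(1+o(1))\frac{(m-1)!}{(m-d_e)!}T^{1-d_e}$ times the weights of its other nodes.
- A suppressed node contributes at most $\sum_l\theta_l^2$. So a chain contributes at most $C\kappa_1^{\ell_e-1}/T$ times the weights of its ends.
- A free kernel node $l\neq i$ contributes at most $CT\bar\theta^{\deg(l)-2}$.
- Node $i$ contributes at most $\bar\theta^{\deg(i)}$, and each terminal at most $W$.

By (5), (6) and $t\le q$, the sum is at most

$$C^q\kappa_1^{\sum_e(\ell_e-1)}T^{-q}\,\bar\theta^{2q-t}W^t\le C^q\kappa_1^{\sum_e(\ell_e-1)}(\bar\theta W/T)^q .$$

Combine this with (7). Summing over the lengths costs $C^q$, because $\kappa_1\lambda^\gamma\le1-c$. The terminal labels have at most $r^{u-1}$ choices if $a$ occurs. Otherwise they have at most $r^u$ choices, and we have the extra factor $r^{-2}$. Since $\gamma\ge1$, the total power of $r$ is at most $r^{\gamma q-1}$ in both cases. The sum in (2) is therefore at most

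$$\frac1r\sum_{q=1}^{mD}\Big((Cq)^C\,\frac{r^\gamma\bar\theta W}{T}\Big)^q=o(1/r), \tag{8}$$

by (5), if $D\le p^\delta$ and $\delta$ is small enough.

### 2.5 Growing communities from their hubs

Suppose $\gamma_*<2$ and $\kappa\lambda^{\gamma_*}>1$. Then $\chi>0$, $\kappa\lambda>1$, and $\log(1/\lambda)/\log\kappa<\chi/(1-b)$. Choose $1<\nu<\kappa\lambda$ and $\kappa_+>\kappa$ so that $\sigma=\log\nu/\log\kappa_+$ satisfies

$$\varepsilon_0=\chi-(1-\sigma)(1-b)>0.$$

Choose $L$ with $\liminf\lambda\kappa_L>\nu$. Put $\varepsilon=\min\{\varepsilon_0,1-\chi\}/4$ and $K=\lceil6/\varepsilon\rceil$.

A *path* of length $\ell$ consists of distinct nodes $v_0,\dots,v_\ell$ and distinct present hyperedges $e_t\supseteq\{v_{t-1},v_t\}$. It is *light* if $v_1,\dots,v_{\ell-1}$ and all nodes of each $e_t\setminus\{v_{t-1},v_t\}$ are light.

Comparing neighborhoods goes back to Abbe and Sandon (2015). Using paths too short to join unrelated nodes follows Chin et al. (2025). We apply such tests in decreasing order of weight, adjusting the length as the community grows.

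---

**Algorithm 1** Weight-ordered growth by disjoint paths

**Input:** $\mathcal Y,\theta,r$ and the constants $L,\kappa_+,\varepsilon,K$.

1. Put $k_1=\max\{r,\#\{i:\theta_i\ge p^\varepsilon\}\}$. For $i>r$, put
$$M_i=\theta_iW_{\min\{i,k_1\}},\qquad \ell_i=\big\lfloor\log(p^{1-\varepsilon}/M_i)/\log\kappa_+\big\rfloor.$$
2. List the light paths of length at most $\log p/\log\kappa_+$. If there are more than $p^7$, stop and output zero.
3. **For** each $h$ with $r/2<h\le r$, set $\hat C_h=\{h\}$. Then, **for** $i=r+1,\dots,p$, add $i$ to $\hat C_h$ if $K$ hyperedge-disjoint light paths of length at most $\ell_i$ join $i$ to $\hat C_h\cap[k_1]$.

**Output:** $\hat x_{ij}=1$ if some $\hat C_h$ contains both $i$ and $j$, and $\hat x_{ij}=0$ otherwise.

---

The running time is polynomial, since we can list the paths by depth-first search and try all $K$-tuples.

By (1), $k_1\le p^{1-c}$, $W_{k_1}\le p^{-c}n$ and $M_i\le Cn$. Thus $\ell_i\to\infty$. For $i\le k_1$ we have $M_i\ge B$. Also $B\le\theta_{k_1+1}W_{k_1+1}\le2p^\varepsilon W_{k_1}$. So $M_i\ge cBp^{-\varepsilon}$ for every $i>r$, and

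$$M_i\kappa_+^{\ell_i}\le p^{1-\varepsilon},\qquad M_i\nu^{\ell_i}\ge cp^{1-\varepsilon}\big(p^{1-\varepsilon}/M_i\big)^{\sigma-1}\ge np^{2\varepsilon}. \tag{9}$$

The same lower bound on $M_i$ shows that $\ell_i$ exceeds the length limit in Step 2 by at most a constant. In that case lower $\ell_i$ to the limit; (9) remains valid.

Let $U_a$ be the set of light nodes with label $a$, and put

$$A_{h,i}=\{h\}\cup\{l:r<l<i,\ l\le k_1,\ z_l=z_h\}.$$

With probability at least $1-p^{-3}$, the labels are *typical* in the following sense.

- For each $a$, the sums of $1,\theta_v,\theta_v^2$ over $U_a$ are $(1+o(1))/r$ times their sums over $V_L$.
- Each label occurs on at least $n/2$ nodes $i>r$, and the nodes $h\in(r/2,r]$ carry at least $r/10$ distinct labels.
- Uniformly in $h$ and $i$, $\ \theta(A_{h,i})=p^{o(1)}W_{\min\{i,k_1\}}$.

The first two statements follow from Bernstein's and McDiarmid's inequalities. For the third, $\theta(A_{h,i})-\theta_h$ is a sum of independent terms bounded by $\theta_r$, with mean $W_{\min\{i-1,k_1\}}-\theta_r$. It lies between half and twice that mean, up to an error $C\theta_r\log p$. Finally, $\theta_r\le\theta_h\le p^{o(1)}\theta_r$ by (A3).

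Condition on a typical $z$.

**Lemma 3.** *There is a constant $\delta_1>0$ with the following property. Let $A$ consist of nodes with label $a$ and weights at most $\sqrt n$. Let $U\subseteq U_a\setminus A$ and $0<w\le\min\{\theta(A),\delta_1n\}$. Let $\Gamma$ be the set of nodes of $U$ covered by present hyperedges that have one node in $A$ and the others in $U$. With probability at least $1-e^{-cw}$:*

1. *$\theta(\Gamma)\ge\nu w$, if $|U_a\setminus U|\le\delta_1n$;*
2. *$\theta(\Gamma)\ge cw$, if $|U|\ge|U_a|/(2K)$.*

*Proof.* The probabilities of the relevant hyperedges through $v\in U$ sum to at least

$$(1-o(1))\lambda(m-1)\,w\,\theta_v\,\theta(U)^{m-2}(r/T)^{m-1}.$$

This expression is $O(\delta_1)$, so $v$ is covered with probability at least $1-O(\delta_1)$ times it. Hence $\mathbb E\theta(\Gamma)\ge(1-O(\delta_1)-o(1))\lambda\kappa_Lw$ in the first case, and $\mathbb E\theta(\Gamma)\ge cw$ in the second.

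Put $Z=\theta(\Gamma)/(mL)$. Deleting one hyperedge lowers $Z$ by at most one, and these decreases sum to at most $Z$. Such self-bounding functions of independent variables satisfy $\mathbb P(Z\le\mathbb EZ-t)\le e^{-t^2/(2\mathbb EZ)}$ (Boucheron et al., 2013, Theorem 6.12). Taking $\delta_1$ small proves both claims. $\square$

Say that $i$ *passes for* $h$ if $K$ hyperedge-disjoint light paths of length at most $\ell_i$ join $i$ to $A_{h,i}$.

**Lemma 4.** *The probability that $i$ passes for $h$ is at most $p^{-5}$ if $z_i\ne z_h$. If $z_i=z_h$, it is at least $c$, and it is at least $1-e^{-p^c}$ when also $i\le k_1$.*

*Proof.* **Different labels.** Consider the stochastic matrix $Q(a,a')=(1-\lambda)/r+\lambda\mathbf 1\{a=a'\}$. The expected number of hyperedges through $u,v$ whose other nodes are light is at most

$$(1+o(1))(m-1)\frac{\theta_u\theta_v}T\,rQ(z_u,z_v).$$

Sum over the interior nodes, one label at a time. The expected number of light paths of length $\ell$ from $i$ to $v$ is at most

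$$C\frac{\theta_i\theta_v}{T}\kappa_+^\ell\,rQ^\ell(z_i,z_v). \tag{10}$$

For different labels, $rQ^\ell(z_i,z_v)=1-\lambda^\ell\le1$. By (9), the expected number of eligible paths from $i$ to $A_{h,i}$ is at most $p^{-\varepsilon+o(1)}$. Hyperedge-disjoint paths are present independently. A union bound over $K$-tuples gives $p^{-K\varepsilon+o(1)}\le p^{-5}$.

**Equal labels.** Let the common label be $a$. Divide $U_a$ into $K$ nearly equal blocks, and mark $i$ and $A_{h,i}$ as used. We construct one path for each block.

Apply the second case of Lemma 3 to $\{i\}$, and then to $A_{h,i}$, each time with the unused nodes of the block. This gives two frontiers, with target weights $c\theta_i$ and $c\theta(A_{h,i})$. Whenever a frontier has target weight $w$, keep a subset of weight between $w$ and $w+L$ and mark it as used.

While the product of the two targets is less than $np^\varepsilon$, apply the first case of Lemma 3 to the frontier with the smaller target, using all unused nodes of $U_a$. This multiplies that target by $\nu$. By (9), at most $\ell_i-3$ such steps are needed. Every target is at most $p^{-c}n$, so only $o(n)$ nodes are ever used, and Lemma 3 applies throughout.

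Finally, expose the hyperedges with one node in each frontier and the other $m-2$ among the unused nodes of $U_a$. Their probabilities sum to at least $cp^\varepsilon$. One of them is present with probability at least $1-e^{-cp^\varepsilon}$, which completes the path.

No hyperedge is exposed twice. First steps from the same set use different blocks, and otherwise each step avoids the sets expanded earlier. So the probability bounds hold conditionally on the past, and the $K$ paths are hyperedge-disjoint.

The targets start above a positive constant and grow geometrically. The product of the success probabilities $1-e^{-cw}$ is therefore at least $c$. If $i\le k_1$, then $\theta(A_{h,i})\ge\theta_i\ge p^\varepsilon$, and the product is at least $1-e^{-p^c}$. $\square$

### 2.6 Signed path counts

Above the Kesten–Stigum bound we adapt the self-avoiding walk estimator of Hopkins and Steurer (2017).

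**Lemma 5.** *Suppose (A2) holds, $\theta_p\ge c_0$, $T\le Cp$, and $\liminf\kappa_L\lambda^2>1$ for a fixed $L$. Then weak recovery is possible in randomized polynomial time.*

*Proof.* Note that $|V_L|\asymp p$. Fix distinct $i,j\in V_L$. Let $H$ range over sequences of $\ell$ $m$-sets in $V_L$ in which consecutive sets share exactly one node, other pairs are disjoint, $i$ lies only in the first, and $j$ lies only in the last. Put

$$f_{ij}=\sum_H(\mathcal Y-\rho)^H,\qquad M=\sum_H\rho^H.$$

For $\ell=O(\log p)$, requiring distinct nodes costs a factor $1-o(1)$, so $M\asymp\kappa_L^\ell/p$. Choose $\ell=O(\log p)$ with $M\lambda^{2\ell}\ge1$. Averaging along a path gives

$$\mathbb E[f_{ij}\mid z_i,z_j]=M\lambda^\ell(rx_{ij}-1).$$

Thus $\mathbb Ef_{ij}=0$ and $\mathbb E[f_{ij}x_{ij}]\ge M\lambda^\ell/2$.

Suppose $H,H'$ share $s$ hyperedges, and their common nodes and hyperedges form $q+1$ components. Each component is a subpath or a single node. The incidence graph of $H\cup H'$ has cycle rank $q$, and $H'$ has $(m-1)(\ell-s)-q$ nodes outside $H$. Also, $q=0$ only if $H=H'$.

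Identify the labels with $\mathbb Z_r$ and write

$$G_e=\mathcal S_{z_e}-1=\lambda\sum_{\xi\in\mathbb Z_r^e\setminus\{0\},\ \sum_v\xi_v=0}e^{2\pi\sqrt{-1}\langle\xi,z_e\rangle/r}.$$

Given $z$, an unshared hyperedge contributes $\rho_eG_e$. A shared one contributes $\rho_e[1-\rho_e+(1-2\rho_e)G_e]$. On averaging over $z$, only the terms whose frequencies sum to zero at every node survive. They are $\mathbb Z_r$-flows on the incidence graph, of which there are $r^q$. Hence

$$0\le\mathbb E\big[(\mathcal Y-\rho)^H(\mathcal Y-\rho)^{H'}\big]\le\rho^{H\cup H'}r^q\lambda^{2(\ell-s)}. \tag{11}$$

Fix $H$, $s$ and $q\ge1$. A component containing neither $i$ nor $j$ is specified by its length, its positions in both paths, and boundedly many choices of orientation and attachment. The lengths of the two end components then have at most $s+1$ choices. So there are at most $C^q(s+1)\ell^{3(q-1)}$ intersection patterns.

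For each pattern, at most $2(q+1)$ unshared hyperedges of $H'$ meet $H$. Sum over the new nodes as in Section 2.4. Each unshared hyperedge gives a factor $\kappa_L$, apart from $O(q)$ exceptional factors, each bounded by a constant times a power of $p$. By the count of new nodes, these powers multiply to $p^{-q}$. Thus $\sum_{H'}\rho^{H'\setminus H}\le C^q\kappa_L^{\ell-s}p^{-q}$, and

$$\mathbb Ef_{ij}^2\le M+CM(\kappa_L\lambda^2)^\ell\,\frac rp\sum_{s\ge0}\frac{s+1}{(\kappa_L\lambda^2)^s}\sum_{q\ge1}\Big(\frac{C\ell^3r}p\Big)^{q-1}\le CrM^2\lambda^{2\ell}.$$

For computation we use color coding (Alon et al., 1995). Color the nodes at random with $(m-1)\ell+1$ colors. A given $H$ has distinct colors with probability $\pi\ge p^{-C}$. Dynamic programming over color sets computes the sum over these $H$ in polynomial time.

Let $\tilde f_{ij}$ be the average of $\lceil1/\pi\rceil$ independent such sums, divided by $\pi$. Each $H$ has a random coefficient with mean one and second moment at most two. So the first moments above are unchanged, and (11) gives $\mathbb E\tilde f_{ij}^2\le2\mathbb Ef_{ij}^2$.

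For $i,j\in V_L$, output

$$\hat x_{ij}=\frac1r+\frac{\eta\,p\,\tilde f_{ij}}{r(\kappa_L\lambda)^\ell},$$

and output $1/r$ for the other pairs. On a positive fraction of the pairs, the mean squared error is at most $\operatorname{Var}(x_{ij})-(c\eta-C\eta^2)/r$. A small constant $\eta$ proves the lemma. $\square$

### 2.7 Assemble

**Part (b).** After the conditioning in Section 2.3, $\hat x_{ij}$ is still a polynomial of degree at most $p^\delta$. By (2) and (8), its conditional mean squared error is at least $(1-o(1))\operatorname{Var}(x_{ij})$ on an event of probability $1-o(1)$. This holds uniformly over all but $o(p^2)$ pairs. Hence $R(\hat x)\ge1-o(1)$.

**Part (a).** If $\gamma_*=2$, apply Lemma 5 with $L$ large.

Let $\gamma_*<2$. For typical $z$, (10) bounds the expected number of listed paths by $Cp^3$. Together with Lemma 4, this shows that the following hold with probability at least $1-p^{-2}$:

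- the algorithm does not stop early;
- no $i$ passes for an $h$ with a different label;
- every $i$ with $r<i\le k_1$ passes for every $h$ with the same label.

On this event, induction on $i$ shows that $\hat C_h\cap[k_1]=A_{h,i}$ when $i$ is examined. Thus $\hat C_h$ equals

$$C_h=\{h\}\cup\{i>r:z_i=z_h,\ i\text{ passes for }h\}.$$

For typical $z$, Lemma 4 gives $\mathbb E[|C_h|\mid z]\ge cn$. By Jensen's inequality, $C_h$ contains at least $cn^2$ pairs in expectation. Summing over $r/10$ nodes $h$ with distinct labels gives

$$\sum_{i<j}\mathbb E(\hat x_{ij}-x_{ij})^2\le\binom p2\frac1r-\frac{cp^2}r+O(1).$$

Since $r\to\infty$, this is weak recovery. $\square$

**Proof of Corollary 1.** Equal weights give $B=d^2$. For the power law, put $a=1/(\tau-1)$. If $a<1/2$, then $\kappa=(m-1)d(1-a)/(1-2a)$ and $\theta_kW_k\asymp p^{2a}k^{1-2a}/r$. So $b=2a(1-\chi)$, and (A1)–(A3) hold. If $1/2\le a<1$, then $T\asymp p$ and $\lim_p\kappa_L\to\infty$ as $L\to\infty$. Lemma 5 then applies for every fixed $\lambda$. $\square$

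## 3 Improvement of the statistical bound in Chin et al. (2025)

Chin et al. (2025) located the statistical threshold up to a constant factor for graphs with equal weights. Theorem 1.2 gives the exact constant under (A1)–(A3) with $\chi>0$. Since $\gamma_*>1$, the interval $1/\kappa<\lambda<\kappa^{-1/\gamma_*}$ is nonempty whenever $\kappa>1$. In that interval recovery is possible, but low-degree polynomials fail.

*Proof of Theorem 1.2.* **Suppose $\kappa\lambda>1$.** Choose $L$ and $\nu$ with $1<\nu<\liminf\lambda\kappa_L$, and condition on a typical $z$. The first case of Lemma 3 needs nothing more.

In each $U_a$, start from one node and grow frontiers as in Lemma 4, until the target is a small constant times $n$. This succeeds with probability at least $c$. The hyperedges inside the last frontier have not been exposed, and with high probability at least $cn$ of them are present. The communities are independent given $z$.

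Hence, for some constant $c_1>0$, with probability $1-o(1)$ there is a set $F$ of present hyperedges in $V_L$ such that:

1. every component of $F$ has at most $2n$ nodes;
2. at least $s=\lceil c_1p\rceil$ present hyperedges outside $F$ each lie within a component of $F$.

The estimator finds any such $F$ by exhaustive search, and takes $F=\emptyset$ if there is none.

Call a pair *correct* if its nodes share both a component of $F$ and a label. Fix a candidate $F$ that satisfies the first condition and has fewer than $\eta pn$ correct pairs. Monochromatic $m$-sets within its components have total probability at most $\eta pn(2n)^{m-2}\cdot Cn^{1-m}\le C\eta p$. The other $m$-sets within components contribute $O(p/r)$.

Also, $\sum_FP^F\le\exp(\sum_{e\subseteq V_L}P_e)\le e^{Cp}$. The probability that some such candidate is present and satisfies the second condition is therefore at most

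$$e^{Cp}(C\eta p)^s/s!=o(1),$$

for a small enough constant $\eta$.

Output $\hat x_{ij}=\eta$ within components of $F$, and zero otherwise. The components contain at most $pn$ pairs, and with probability $1-o(1)$ at least $\eta pn$ are correct. The expected total squared error is at most $\binom p2/r-(1-o(1))\eta^2pn$. This is weak recovery.

**Suppose $\kappa\lambda<1$.** By (1), $\max_e\rho_e=o(1)$. We can therefore generate $\mathcal Y$ as the union of two hypergraphs. The first has edge probabilities $(1-\lambda)\rho_e$ and is independent of everything else. The second, $\mathcal Z$, contains each monochromatic $e$ independently with a probability $q_e\le(1+o(1))\lambda r^{m-1}\rho_e$.

Fix $i,j$ with weights at most $(\log p)^{1/4}$. This covers all but $o(p^2)$ pairs. Let $J$ be the component of $i$ in $\mathcal Z$, and let $\pi_{ij}$ be the conditional mean of $x_{ij}$ given $\mathcal Z$ and all labels outside $J$. Every estimator satisfies

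$$\mathbb E(\hat x_{ij}-x_{ij})^2\ge\mathbb Ex_{ij}-\mathbb E\pi_{ij}^2=\frac1r\big(1-\mathbb E[\pi_{ij}\mid z_i=z_j]\big).$$

It remains to show that $\pi_{ij}\to0$ in probability, given $z_i=z_j$.

Call a label *regular* if none of the first $k_0$ nodes carries it. Recall that $\theta_{k_0}^2\le p^{-c}n$. By Bernstein's inequality, with probability $1-o(1)$ every regular community has sums of $\theta_v$ and $\theta_v^2$ at most $(1+o(1))/r$ times the totals. The label $z_i$ is regular with probability $1-o(1)$.

Given such labels, counting paths in $\mathcal Z$ gives, for $v\ne i$ with $z_v=z_i$,

$$\mathbb P(v\in J\mid z)\le\frac{C\theta_i\theta_v}n\sum_{\ell\ge0}(\kappa\lambda+o(1))^\ell\le\frac{C\theta_i\theta_v}n.$$

Thus $\mathbb E[\theta(J)\mid z]\le C\theta_i$. With probability $1-o(1)$, we have $j\notin J$ and $\theta(J)\le\sqrt{\log p}$.

The conditional probability that $J$ has label $a$ is proportional to $\prod_e(1-q_e)$. The product runs over the $e$ that meet both $J$ and its complement and whose nodes outside $J$ all have label $a$. It is at most one for every label. It is at least $e^{-C\theta(J)}=p^{-o(1)}$ for each of the $(1-o(1))r$ regular labels. Hence $\pi_{ij}\le p^{o(1)}/r\to0$. $\square$
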